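# Acceptance regions for quantile dependence: what calibration under independence guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of quadrant dependence and maps of local dependence are commonly calibrated by simulating independent samples. Yet the hypothesis they address is composite: the copula lies on one side of the independence copula, globally or in a region. We show that independence is not least favourable for this hypothesis. On fine grids, the maximum test of nominal level $\alpha$ has limiting size exactly $1-(1-\alpha)^e$, about 13% when $\alpha=5\%$. On coarser growing grids its size tends to $\alpha$, and the transition occurs at $\sqrt n$ points per axis. Our main result is that the loss is always bounded. For every sample size and every acceptance region given by pointwise barriers on the empirical copula, the true size is at most an absolute constant times the nominal level. No regularity of the copula is assumed. As a consequence, we obtain finite-sample strong error control for dependence diagrams.

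## 1. Introduction

Quadrant dependence (Lehmann, 1966) is a basic way of giving a sign to the association between two variables. Tests for it were developed by Denuit and Scaillet (2004), Scaillet (2005), Gijbels et al. (2010), Ledwina and Wyłupek (2014) and Tang et al. (2021). The null hypothesis is infinite-dimensional, and a common remedy is to simulate critical values under independence.

The same device underlies recent graphical tools. Ćmiel and Ledwina (2024) colour a cell of their dependence diagram when an estimator of the quantile dependence function $q$ leaves an acceptance region. Ćmiel and Gibas (2025) and Medovikov (2026) construct simultaneous versions. Their error guarantees hold under global independence, and Medovikov explicitly leaves strong control aside. However, a diagram is of most interest when the variables are dependent. A coloured cell is then read as a statement about the sign of $q$.

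Such uses would be justified if the rejection probability were monotone in the concordance ordering. For the empirical copula at one point, this was proved by Ledwina and Wyłupek (2014), following Yanagimoto and Okamoto (1969). Ledwina (2014, Section 4.2), referring to the former paper, states that the maximum over a grid also preserves the ordering. We shall see that it does not. The one-point result gives only a Bonferroni bound, whose loss grows with the grid.

Our first contribution is a substitute for monotonicity. Calibration under independence is valid up to an absolute constant, for all sample sizes, grids and barriers. The second is the exact limiting size of the maximum test, which shows that the constant is at least $e$.

Section 2 examines how far monotonicity extends. Section 3 gives the main theorem and its local version. Section 4 treats the maximum test, and Section 5 concludes. Proofs are collected in the Appendix.

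## 2. Quantile dependence function and concordance ordering

Consider $n\ge2$ independent copies of $(X,Y)$, with continuous margins and copula $C$. All procedures use only the ranks $(R_k,S_k)$, so we may take the observations to be $(U_k,V_k)\sim C$. Write $P_C$ for their law, and $P_0$ when $C$ is $\Pi(u,v)=uv$. Put
$$\tilde u=u(1-u),\qquad D=C-\Pi,\qquad q(u,v)=D(u,v)/\sqrt{\tilde u\tilde v},$$
$$N(i,j)=\#\{k:R_k\le i,\ S_k\le j\},\qquad \Delta(i,j)=N(i,j)-ij/n.$$
Following Ćmiel and Ledwina (2024), let $\bar C_n$ interpolate bilinearly the values $N(i,j)/n$ at the lattice points $(i/n,j/n)$. Set $\bar q_n=(\bar C_n-\Pi)/\sqrt{\tilde u\tilde v}$ and $\bar Q_n=\sqrt n\,\bar q_n$.

We treat the hypothesis $C\le\Pi$, that is, $q\le0$. Replacing $Y$ by $-Y$ gives the corresponding results for positive quadrant dependence.

The known monotonicity at one point extends to a whole line.

**Proposition 1.** *If $C_1\le C_2$, then for each $i$ the vector $(N(i,j))_{j\le n}$ is stochastically smaller under $C_1$ than under $C_2$.*

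To see what happens on several lines, for $z=(u,v)$ put
$$g_z=(\mathbb 1\{U\le u\}-u)(\mathbb 1\{V\le v\}-v),\qquad Z(z)=\sum_k g_z(U_k,V_k).$$
At the pair of order statistics $\hat z_{ij}=(U_{(i)},V_{(j)})$ we have
$$\Delta(i,j)=Z(\hat z_{ij})-(i-nU_{(i)})(j-nV_{(j)})/n.\tag{1}$$
If $D=0$ near $z$, asymptotic equicontinuity of the empirical process therefore gives $\bar Q_n(z)=Z(z)/\sqrt{n\tilde u\tilde v}+o_P(1)$. For points $z,z'$ with ordered coordinates $u_1\le u_2$ and $v_1\le v_2$, expanding the product gives
$$\frac{\mathrm E_C\,g_zg_{z'}}{u_1v_1(1-u_2)(1-v_2)}=1+\frac{D(u_1,v_1)}{u_1v_1}+\frac{D(u_2,v_2)}{(1-u_2)(1-v_2)}-\frac{D(u_1,v_2)}{u_1(1-v_2)}-\frac{D(u_2,v_1)}{(1-u_2)v_1}.\tag{2}$$
Thus correlations between points where $q=0$ depend on the values of $q$ elsewhere.

**Remark 1.** The maximum of $\bar Q_n$ over a fixed grid of size at least $2\times2$ does not preserve the ordering. Take grid points $z=(u_1,v_2)$ and $z'=(u_2,v_1)$ with $u_1<u_2$ and $v_1<v_2$. Let $D$ consist of small smooth negative bumps around all other grid points. Under both $\Pi+D$ and $\Pi+2D$, the maximum converges in law to the larger of two standard normal variables. By (2), their correlation is smaller under $\Pi+2D$. Hence the limit is stochastically larger under the less concordant copula.

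**Remark 2.** Interpolation already involves two lines, so Proposition 2 of Ćmiel and Ledwina (2024) can fail off the lattice. For $n=3$, the statistic $\bar C_3(1/2,1/2)$ is maximal exactly when the sample is increasing. Under $(1-\eta)\min(u,v)+\eta C'$, this has probability
$$(1-\eta)^3+3\eta\,\mathrm E_{C'}(1-|U-V|)^2+O(\eta^2).$$
The integrand has mixed derivative $-2$ off the diagonal. For small $\eta$, adding a positive off-diagonal bump to $C'=\Pi$ therefore lowers the probability.

Call a rejection region *increasing* if its indicator is a nondecreasing function of the array $N$. For general increasing regions, calibration under independence guarantees nothing.

**Proposition 2.** *There are a copula $C\le\Pi$ and increasing regions $A_n$ such that $P_0(A_n)\to0$ and $P_C(A_n)\to1$.*

## 3. Validity of acceptance regions

### 3.1. A universal bound

Given any set $G\subset(0,1)^2$ and a barrier $B:G\to\mathbb R$, let
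$$A=\{\bar q_n(u,v)>B(u,v)\ \text{for some }(u,v)\in G\}.\tag{3}$$
At points where neither $nu$ nor $nv$ is an integer, we require $B\le0.9$. This condition serves only to handle the interpolation. Elsewhere $B$ is arbitrary.

**Theorem 1.** *There is an absolute constant $K_0$ such that, for every $n$ and every region (3),*
$$\sup_{C\le\Pi}P_C(A)\le K_0\,P_0(A).$$

The theorem covers every test that rejects when some $N(i,j)$ exceeds a threshold depending on $(i,j)$. Examples are one-sided Kolmogorov–Smirnov tests with arbitrary weights, the smallest one-sided Fisher $p$-value, and the unsmoothed critical surfaces of Ćmiel and Gibas (2025). For any such statistic, $K_0$ times the $p$-value under independence is a valid $p$-value for the whole composite hypothesis.

### 3.2. Strong error control for the dependence diagram

Let $\mathcal R_1,\dots,\mathcal R_L$ be rectangles. Suppose $\mathcal R_l$ is marked positive on an event $A_l$ of the form (3) with $G\subset\mathcal R_l$. Fix $\eta>1/n$. Call $l$ *null* if $q\le0$ at all points within distance $\eta$ of $\mathcal R_l$ in the maximum norm.

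**Corollary 1.** *For every copula $C$ and every $n$,*
$$P_C(\text{some null rectangle is marked})\le K_0\sum_{l\ \mathrm{null}}P_0(A_l)+4e^{-2n(\eta-1/n)^2}.$$

Some tolerance $\eta$ is necessary. If $C$ is smooth and $D(1/2,1/2)=0$, then $\bar Q_n(1/2,1/2)$ has asymptotic variance $1+4|\nabla D(1/2,1/2)|^2$. When the gradient is nonzero, no constant factor repairs the tail probabilities.

## 4. Size of the maximum test

Let $d(n)\le n-1$ and $m=d(n)+1$. The one-sided version of the maximum statistic of Ćmiel and Ledwina (2024) is
$$V_n^+=\max_{1\le k,l\le d(n)}\bar Q_n(k/m,l/m).$$
Fix $\alpha\in(0,1)$, and let $c_n$ be the $(1-\alpha)$-quantile of $V_n^+$ under $P_0$.

**Theorem 2.** *Suppose that $\log d(n)/\log n\to\gamma$. Then*
$$\lim_{n\to\infty}\ \sup_{C\le\Pi}P_C(V_n^+>c_n)=\begin{cases}\alpha,&0<\gamma<1/2,\\ 1-(1-\alpha)^e,&1/2<\gamma\le1.\end{cases}$$

Taking $d(n)=n-1$ and letting $\alpha\to0$ shows that $K_0\ge e$.

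**Remark 3.** Grids with $d(n)$ of order $n$, which Ćmiel and Ledwina recommend for testing independence, fall in the second case. There the maximum is produced by a single observation under a hyperbola near a corner. A copula below $\Pi$ can put $e$ times as much mass under that hyperbola as $\Pi$ does. For the ordinary standardised empirical process, such dominance of the corners goes back to Einmahl (1996).

## 5. Conclusion and discussion

Calibration under independence is exactly valid on one lattice line. It is valid up to a constant for pointwise acceptance regions, and it can fail completely for general increasing regions. For the maximum test, a grid with $n^\gamma$ points per axis, $0<\gamma<1/2$, needs no asymptotic correction.

Our proof does not give a practically useful value of $K_0$, and we do not know whether $K_0=e$ suffices. Theorem 2 leaves $\gamma=1/2$ open. Its limits may be approached slowly, as the error terms in the proof are logarithmic.

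## Appendix. Proofs

The letters $K$ and $c$ denote positive constants that may change from line to line. They are absolute, as are those implied by $O$ and $\asymp$, except that in A.6 they may depend on $\gamma$ and the level.

### A.1. Proofs of Propositions 1 and 2

*Proposition 1.* Let $\phi$ be a nondecreasing function of $N(i,\cdot)$, where $1\le i<n$. We change the law of the observations one at a time. Fix $n-1$ of them, let $u^*$ be the $i$th smallest of their first coordinates, and let $(u,v)$ be the remaining observation.

Then $\phi$ equals some $\phi_1(v)$ if $u<u^*$, and some $\phi_2(v)$ otherwise. Raising $v$ can only lower $N(i,\cdot)$ in the first case, and can only raise it in the second. So
$$\phi=\phi_2(v)+\mathbb 1\{u<u^*\}(\phi_1-\phi_2)(v),$$
where $\phi_1-\phi_2$ is a nonincreasing step function. The expectation is a constant plus a nonnegative combination of values of $C(u^*,\cdot)$. ∎

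*Proposition 2.* Starting from $\Pi$, spread the mass of $[0,\frac12]\times[\frac12,1]$ uniformly over its decreasing diagonal. Then $D\le0$, and $D=0$ outside this square.

Put $z_k=(\eta^k,\frac13)$ and $z'_k=(\frac23,1-\eta^k)$ for $k\le L$. The values of $\bar Q_n$ at these points are asymptotically jointly normal with unit variances. By (2), as $\eta\to0$ the limiting correlation within each pair $(z_k,z_k')$ tends to $1/4$ under $C$. All other correlations, and all those under $\Pi$, tend to 0.

Reject if both values are positive for at least $0.27L$ pairs. Since $1/4<0.27<1/4+\arcsin(1/4)/(2\pi)$, the result follows from the law of large numbers and a diagonal argument. ∎

### A.2. Auxiliary results

From now on $C\le\Pi$, unless stated otherwise. Rectangles have nonnegative mass, so
$$|D(z\wedge z')|+|D(z\vee z')|\le|D(z)|+|D(z')|+|u-u'||v-v'|.\tag{A.1}$$
The last two terms of (2), with their signs, are nonnegative. Hence (2) and (A.1) give
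$$\mathrm E_C(g_z-g_{z'})^2\le K\{\tilde v|u-u'|+\tilde u|v-v'|+|u-u'||v-v'|+|D(z)|+|D(z')|\}.\tag{A.2}$$

A *table* $T=(i,j,a)$, with $1\le i,j<n$, is a possible value $a$ of $N(i,j)$. Its four cells are $a$, $i-a$, $j-a$ and $n-i-j+a$. Put
$$x=i/n,\quad y=j/n,\quad \sigma^2=n\tilde x\tilde y,\quad \delta=a-nxy,\quad \theta=\delta/\sigma^2,\quad \ell=\delta^2/\sigma^2,$$
$$A(T)=\{N(i,j)\ge a\},\qquad p(T)=P_0(A(T)),\qquad f(T)=P_0(N(i,j)=a).$$
Primes refer to a second table $T'$. Let $\lambda_-=a(n-i-j+a)/n$ and $\lambda_+=(i-a)(j-a)/n$. For fixed $i,j$, direct calculation gives
$$f(a)\lambda_-(a)=f(a-1)\lambda_+(a-1),\qquad \lambda_--\lambda_+=\delta,\qquad \lambda_\pm\le\sigma^2+2|\delta|.\tag{A.3}$$

Let $\varepsilon\le1/32$ be a small absolute constant. Call $T$ *weak* if $0<\theta\le\varepsilon$ and $\ell\ge1/\varepsilon$. Call it *strong* if $\theta>\varepsilon$ and $\delta\ge1/2$. The constants in our arguments on weak tables do not depend on $\varepsilon$, and we fix $\varepsilon$ small enough for those arguments.

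**Lemma 1.**

(a) *If $\delta>0$, then $p\le(2+1/\theta)f$.*

(b) *If $0\le\theta\le1/2$, then $f\asymp\sigma^{-1}e^{-I}$, where*
$$I=n\,\mathrm E_0\{(1+\theta g_{(x,y)})\log(1+\theta g_{(x,y)})\}\asymp\ell.$$
*For a weak table, relative changes $O(1/\ell)$ in $n,x,1-x,y,1-y,\theta$ change $I$ by $O(1)$.*

(c) *There is $\alpha_0\in(0,1/4]$ such that every table with $p\le\alpha_0$ is weak or strong.*

*Proof.* (a) The ratio $f(a+1)/f(a)$ decreases in $a$ and is at most $1-\delta/\lambda_-$. Sum the geometric series.

(b) Each cell is within a factor 2 of its null mean, so Stirling's formula gives the first claim. Next, $I=n\mathrm E_0\varphi(\theta g_{(x,y)})$ with $\varphi(t)=(1+t)\log(1+t)-t$. On $[-\frac12,\frac12]$ we have $\varphi(t)\asymp t^2$ and $|t\varphi'(t)|\le K\varphi(t)$. So $I\asymp\ell$, and each of its four terms changes by a factor $1+O(1/\ell)$.

(c) Suppose $T$ is neither weak nor strong. If $\sigma<4$, then $\delta<1/2$ and $\mathrm{Var}_0N\le32$. Thus
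$$(1-p)/2\le \mathrm E_0(-\Delta;N<a)=\mathrm E_0(\Delta;N\ge a)\le\sqrt{32p}.$$
If $\sigma\ge4$, then $\delta\le\min(\sigma^2/32,\sigma/\sqrt\varepsilon)$. Summing (b) over $\delta'\in[\delta_+,\delta_++\sigma]$ gives $p\ge c$. ∎

We also need a conditional bound. Condition on $\hat z_{ij}=(u,v)$ and on the one or two observations that determine it. The other observations form a $2\times2$ table with fixed total and margins, each within 2 of $n,i,j$. Its law is hypergeometric tilted by $\psi^a$, where $\psi$ is the odds ratio of $C$ at $(u,v)$.

Since $D\le0$, considering the smallest of the four quadrants gives $\psi\le\{1+|D|/(4\tilde u\tilde v)\}^{-1}$. Jensen's inequality, applied to the normalising constant, yields for $t$ above an absolute constant
$$P_C\{\Delta(i,j)\ge t\mid\hat z_{ij}=(u,v)\}\le\Big\{1+\frac{|D(u,v)|}{4\tilde u\tilde v}\Big\}^{-t/2}p^*.\tag{A.4}$$
Here $p^*$ is the largest probability that a hypergeometric variable with such parameters exceeds its mean by at least $t-K$.

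The next lemma concerns a uniform random permutation $\pi$, defined by $\pi(R_k)=S_k$. Set
$$W=\frac{\delta^2}{1+\sigma^2+|\delta|},\qquad \omega(T)=\frac{f(T)\,W(T)^2}{n^2\tilde x\tilde y},$$
and regard $\omega$ as a measure on tables. Conditioning on $T$ means conditioning on $N(i,j)=a$. Norms are those of $L^2(P_0)$.

**Lemma 2.** *For every function $h$ of $\pi$,*
$$\sum_T\omega(T)\{\mathrm E_0(h\mid T)-\mathrm E_0h\}^2\le K\|h\|^2,\qquad \Big\|\max_{i,j}|\mathrm E_0(h\mid N(i,j))|\Big\|\le16\|h\|.$$

*Proof.* Let $J_i=\pi\{1,\dots,i\}$. Let $\mathsf U_i$ and $\mathsf V_j$ be the conditional expectations given $J_i$ and $\pi^{-1}\{1,\dots,j\}$, respectively. They average over right and left multiplication by subgroups. Hence they commute, and $\mathsf U_i\mathsf V_j=\mathrm E_0(\cdot\mid N(i,j))$.

The sequence $(J_i)$ is a Markov chain. So $\mathsf U_i$ is obtained by conditioning first on $J_i,\dots,J_n$ and then on $J_0,\dots,J_i$. Two applications of Doob's inequality give $\|\max_i\mathsf U_i|h|\|\le4\|h\|$. Repeating this in $j$ proves the second claim. These are the arguments of Rota (1962) and Cairoli (1970).

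For the first claim, let
$$\mathsf Lh(\pi)=n^{-1}\sum_\tau\{h(\pi)-h(\pi\tau)\},$$
with the sum over transpositions. This operator commutes with all $\mathsf U_i$ and $\mathsf V_j$. On centred functions its smallest eigenvalue is 1 (Diaconis and Shahshahani, 1981).

We use forward and backward martingales, in the spirit of Lyons and Zheng (1988). Put $h_i=\mathsf U_ih$ and $h_i^*=\mathrm E_0(h\mid J_{i-1},J_i)$. Conditioning the $i$th increment of the martingale $\mathrm E_0(h\mid J_0,\dots,J_i)$ on $(J_{i-1},J_i)$ gives $h_i^*-h_{i-1}$. The backward martingale similarly gives $h_i^*-h_i$. Therefore $\sum_i\|h_i-h_{i-1}\|^2\le4\|h\|^2$.

Let $J_i'$ arise from $J_i$ by exchanging a random member with a random nonmember. Then
$$\|h_i-h_{i-1}\|^2\ge \mathrm E_0\mathrm{Var}(h_i\mid J_{i-1})\ge\tfrac14\mathrm E_0\{h_i(J_i)-h_i(J_i')\}^2=\frac{\langle\mathsf Lh_i,h_i\rangle}{2n\tilde x}.$$
So the positive operator $\sum_i\mathsf L\mathsf U_i/(n\tilde x)$ has norm at most 8. It commutes with its analogue in $j$, and multiplying the two gives
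$$\sum_{i,j}\frac{\|\mathsf L\mathsf U_i\mathsf V_jh\|^2}{n^2\tilde x\tilde y}\le64\|h\|^2.\tag{A.5}$$

It remains to prove $\|W\phi\|\le K\|\mathsf L\phi\|$ for centred functions $\phi$ of one $N(i,j)$. Write $\nabla\phi(a)=\phi(a)-\phi(a-1)$ and $b=1+\sigma^2+|\delta|$. For every function $\phi$ of $N(i,j)$, counting transpositions and using (A.3) gives
$$\mathcal E(\phi):=\langle\mathsf L\phi,\phi\rangle=\sum_a f\lambda_-(\nabla\phi)^2,\qquad \mathrm E_0(\delta\phi)=\sum_a f\lambda_-\nabla\phi.$$
Apply the second identity to $(\delta/b)\phi^2$. Since $\lambda_\pm\le2b$ and $|\nabla(\delta/b)|\le K/b$, the Cauchy–Schwarz inequality gives
$$\mathrm E_0W\phi^2\le K\{\mathcal E(\phi)\,\mathrm E_0(1+W)\phi^2\}^{1/2}+K\|\phi\|^2.$$
Hence $\mathrm E_0W\phi^2\le K\{\mathcal E(\phi)+\|\phi\|^2\}$.

Apply this to $\chi\phi$, where $\chi=\delta/\sqrt b$. Since $\chi^2=W$ and $(\nabla\chi)^2\le K/b$,
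$$\mathcal E(\chi\phi)=\langle W\phi,\mathsf L\phi\rangle+\sum_af\lambda_-\,\phi(a)\phi(a-1)(\nabla\chi)^2\le\|W\phi\|\,\|\mathsf L\phi\|+K\|\phi\|^2.$$
Thus $\|W\phi\|\le K(\|\mathsf L\phi\|+\|\phi\|)$. For centred $\phi$ we have $\|\phi\|\le\|\mathsf L\phi\|$, and (A.5) completes the proof. ∎

### A.3. The crossing probability of one block

For a table $T$, define two moves on triples $(i,j,a)$:

- $e_1=(1,0,0)$ if $y\le1/2$, and $e_1=(-1,0,-1)$ otherwise;
- $e_2=(0,1,0)$ if $x\le1/2$, and $e_2=(0,-1,-1)$ otherwise.

Each move enlarges the event $A(T)$. The move $e_1$ transfers one count within the heavier row of the table and lowers $\delta$ by at most $2\tilde y$. The move $e_2$ does the same within the heavier column and lowers $\delta$ by at most $2\tilde x$. Put also $e_0=(0,0,1)$.

For weak $T$, put $w=1/\theta$, $r=n\tilde x/\ell$ and $s=n\tilde y/\ell$. Then
$$\delta=\ell w,\qquad \sigma^2=\ell w^2,\qquad r\tilde y=s\tilde x=w^2.$$
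Define
$$A^+(T)=\{\Delta(i',j')\ge\delta-12w\ \text{ for some }|i'-i|\le3r,\ |j'-j|\le3s\}.$$

**Lemma 3.** *For weak $T$, we have $P_C(A^+(T))\le Kw\sigma^{-1}e^{-I}\asymp wf(T)$.*

The proof uses a change of measure, as is customary for scan statistics (Siegmund and Yakir, 2000). Inequalities (A.1) and (A.2) take the place of smoothness.

*Proof.*

**Step 1: reduction to points where $D$ is nearly zero.** Round $(i',j')$, in the directions of $e_1$ and $e_2$, to a sublattice with spacings $\lfloor w/\tilde y\rfloor$ and $\lfloor w/\tilde x\rfloor$. This lowers $\Delta$ by at most $Kw$. So on $A^+(T)$ we have $\Delta(i',j')\ge\delta-Kw$ at one of $O(w^2)$ fixed points with $|i'-i|\le4r$ and $|j'-j|\le4s$.

Call $\hat z=\hat z_{i'j'}=(u,v)$ *good* if
$$n(u-x')^2\le w\tilde x,\qquad n(v-y')^2\le w\tilde y,\qquad nD(\hat z)\ge-w^{3/2}.$$
By Bernstein's inequality, the first two conditions fail with probability at most $4e^{-cw}$. If only the third fails, the first factor in (A.4) is at most $e^{-c\sqrt w}$. Also $p^*\le Kwf(T)$ by Lemma 1. Crossings at points that are not good therefore contribute at most $Kw^2e^{-c\sqrt w}\,wf(T)\le Kwf(T)$.

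**Step 2: a likelihood ratio.** Put
$$\Lambda(z)=\sum_k\log\{1+\theta g_z(U_k,V_k)\}.$$
We claim that $\Lambda(\hat z)\ge I-K$ at a good crossing.

The sum $\Lambda(z)$ is linear in the four quadrant counts at $z$. The move $e_0$ increases it by an amount in $[\theta/2,2\theta]$. At a cost $O(1)$, we may therefore replace the counts by the real-valued table with margins $i',j'$ and excess $\theta\sigma'^2=\delta+O(w)$. This gives
$$n\,\mathrm E_0\{(1+\theta g_{(x',y')})\log(1+\theta g_z)\}.$$
At $z=(x',y')$, this function equals $I+O(1)$ by Lemma 1(b), and its gradient vanishes. Its second derivatives are $O(n\theta)$, while $|\hat z-(x',y')|^2\le w/n$. The claim follows.

**Step 3: tiles and tilting.** Good points satisfy $|u-x|\le\tilde x/4$ and $|v-y|\le\tilde y/4$. Cover this rectangle by a grid of $O(\ell^2)$ closed tiles with sides $r/n$ and $s/n$.

Fix a tile on which $\Gamma=\{nD\ge-w^{3/2}\}$ is nonempty. Let $z_0=(u_0,v_0)$ maximise $D$ on the tile, and let $[u_1,u_2]\times[v_1,v_2]$ be the smallest rectangle containing $\Gamma$. Put
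$$n_1=\#\{U_k\le u_0\},\qquad n_2=\#\{V_k\le v_0\},\qquad M=\sup_\Gamma\Lambda-\Lambda(z_0),$$
$$H=1+\#\{U_k\in(u_1,u_2]\}/r+\#\{V_k\in(v_1,v_2]\}/s.$$
A good crossing in this tile implies the event
$$F=\Big\{\sup_\Gamma\Lambda\ge I-K,\ \ |n_1-i|\le4rH,\ \ |n_2-j|\le4sH\Big\}.$$

Under $P^*$, let the observations be independent with density $(1+\theta g_{z_0})/(1+\theta D(z_0))$ relative to $C$. This density lies in $[\frac12,2]$. Since $D(z_0)\le0$,
$$P_C(F)\le e^{-I}\,\mathrm E^*(e^M\Psi),\qquad \Psi=\exp\Big(I-\sup_\Gamma\Lambda\Big)\mathbb 1_F\le K.\tag{A.6}$$
The counts in $H$ are binomial with means at most $2r$ and $2s$, so $\mathrm E^*e^H\le K$.

**Step 4: $\mathrm E^*e^{4M}\le K$.** Divide each side of the tile into $\lceil w\rceil$ equal parts. Round $z\in\Gamma$ to a node $z^*$, moving $u$ up if $y\le1/2$ and down otherwise, and treating $v$ likewise according to $x$. Since $-v\le\partial_uD\le1-v$, and similarly in $v$, we have $n|D(z^*)|\le Kw^{3/2}$.

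If $y\le1/2$, rounding $u$ lowers $g_z$ by at most
$$(u^*-u)\,\mathbb 1\{V\le2y\}+2y\,\mathbb 1\{u<U\le u^*\}.$$
The other cases are symmetric. So the loss in $\Lambda$ from each coordinate is bounded by one of $O(w)$ fixed sums. Each sum has independent terms in $[0,K/w]$ and total mean at most $K$. By Chernoff's bound, the total loss exceeds $K+t$ for some $z$ with probability at most $Ke^{-cwt}$.

The inequality $\log t\le t-1$ and the choice of $z_0$ give
$$\mathrm E^*\{\Lambda(z^*)-\Lambda(z_0)\}\le n\Big\{\frac{1+\theta D(z^*)}{1+\theta D(z_0)}-1\Big\}\le0.$$
It therefore suffices to bound centred increments among $z_0$ and the nodes $z^*$.

Rescale the tile to the unit square. By (A.2), an increment over distance $\rho$ has variance at most $K(\rho+w^{-1/2})$, and its summands are bounded by $K/w$. Chain through $2^{-k}$-nets of this finite set, for $0\le k\le\log_2w+K$. Level $k$ has at most $K4^k$ links, each of variance at most $K2^{-k/2}$. Allow each link the deviation $t2^{-k/8}$. For $t\ge1$, Bernstein's inequality bounds the total failure probability by
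$$\sum_kK4^k\exp\{-c2^{k/4}\min(t^2,t\sqrt w)\}\le K\exp\{-c\min(t^2,t\sqrt w)\}.$$
As $w\ge1/\varepsilon$ is large, the claim follows.

**Step 5: averaging over the outer counts.** Condition on the observations in the cross $\{u_1<U\le u_2\}\cup\{v_1<V\le v_2\}$. The counts $\mathbf t$ in the four remaining corner rectangles have a multinomial law $\nu$. Now $H$ is fixed, and $M,\Psi,n_1,n_2$ are functions of $\mathbf t$.

Let $m_1,\dots,m_4$ be the null means of the cells of $T$. Each is at least $\sigma^2$. The two off-diagonal rectangles have $C$-mass at least their area. By (A.1), at the inner corners of the other two,
$$n|D|\le2w^{3/2}+\sigma^2/\ell^2,$$
which is a small fraction of $\sigma^2$. So, outside an event of $P^*$-probability $4e^{-c\sigma^2}$, we have $t_l\ge cm_l$ for all $l$. Call such $\mathbf t$ *regular*. By Step 4, irregular $\mathbf t$ contribute at most $K\ell^2e^{-c\sigma^2}\le K/\sigma$ to the sum of $\mathrm E^*(e^M\Psi)$ over tiles.

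Let $\zeta$ be the change in the cells produced by $k_0e_0+k_1e_1+k_2e_2$. Here the $k_l$ are independent and uniform on the integers with
$$|k_0|\le\sigma,\qquad |k_1|\le\sqrt{n\tilde x},\qquad |k_2|\le\sqrt{n\tilde y}.$$
The moves $e_1$ and $e_2$ affect only the heavier row and column. Hence $|\zeta_l|\le K\sqrt{t_l}\le t_l/2$ for regular $\mathbf t$, and
$$\frac{\nu(\mathbf t+\zeta)\nu(\mathbf t-\zeta)}{\nu(\mathbf t)^2}=\prod_l\frac{(t_l!)^2}{(t_l+\zeta_l)!\,(t_l-\zeta_l)!}\ge c.$$
By symmetry of $\zeta$, we get $\nu(\mathbf t)\le K\,\mathrm E_\zeta\nu(\mathbf t+\zeta)$. Up to a constant factor, we may thus replace $(e^M\Psi)(\mathbf t)$ by $\mathrm E_\zeta(e^M\Psi)(\mathbf t-\zeta)$, counting irregular arguments as zero.

The effects of $e_0,e_1,e_2$ on $\Lambda(z)$ vary over the tile by at most $K\theta/\ell$, $K\theta\tilde y/\ell$ and $K\theta\tilde x/\ell$, respectively. So $\zeta$ changes $M$ by at most $K\theta\sigma/\ell\le K$.

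For fixed $k_1,k_2$, the move $e_0$ raises $\sup_\Gamma\Lambda$ by at least $\theta/2$. Hence the sum of $\Psi$ over $k_0$ is at most $Kw$. Moreover, $F$ allows at most $KrH$ values of $k_1$ and $KsH$ values of $k_2$. With $L_1=\max(r,\sqrt{n\tilde x})$ and $L_2=\max(s,\sqrt{n\tilde y})$, we obtain
$$\mathrm E^*(e^M\Psi;\ \text{regular})\le K\,\frac w\sigma\,\frac{rs}{L_1L_2}\,\mathrm E^*(e^MH^2\mathbb 1_{F'}),\tag{A.7}$$
where $F'=\{|n_1-i|\le5L_1H,\ |n_2-j|\le5L_2H\}$.

Under $P^*$, the count $n_1$ is binomial with mean
$$nu_0+\frac{n\theta(1-2u_0)D(z_0)}{1+\theta D(z_0)}=nu_0+O(\sqrt w),$$
and similarly for $n_2$. Bernstein's inequality and $\mathrm E^*e^H\le K$ give $P^*(F')\le Ke^{-c\xi}$, where
$$\xi=|nu_0-i|/L_1+|nv_0-j|/L_2.$$
By Hölder's inequality, the last expectation in (A.7) is also at most $Ke^{-c\xi}$. Its sum over tiles is at most $KL_1L_2/(rs)$. Together with (A.6), this proves the lemma. ∎

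### A.4. A covering lemma

**Lemma 4.** *Each weak or strong table $T$ has an associated set of tables $\mathcal S(T)$ such that, for $T'\in\mathcal S(T)$,*
$$P_0(A(T)\mid T')\ge1/2,\qquad W(T')\asymp W(T).\tag{A.8}$$
*Moreover, for every family $\mathcal T$ of weak or strong tables,*
$$P_C\Big(\bigcup_{T\in\mathcal T}A(T)\Big)\le K\,\omega\Big(\bigcup_{T\in\mathcal T}\mathcal S(T)\Big).$$

*Proof.* Distinguish five kinds of tables: weak ones, and strong ones classified by whether $x\le1/2$ and whether $y\le1/2$. We construct nonempty sets $\mathcal S(T)$ satisfying (A.8), and events $A^+(T)$, such that

(i) $P_C(A^+(T))\le K\omega(\mathcal S(T))$;

(ii) if $T,T'$ are of the same kind and $\mathcal S(T)$ meets $\mathcal S(T')$, then $A(T')\subset A^+(T)$.

The lemma then follows by Vitali's argument: within each kind, take a maximal subfamily with disjoint sets $\mathcal S(T)$ and sum (i).

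*Weak tables.* Keep $A^+(T)$ from A.3, and put
$$\mathcal S(T)=\{T':|i'-i|\le r,\ |j'-j|\le s,\ \delta+10w\le\delta'\le\delta+11w\}.$$
On this set all parameters have relative variation $O(1/\ell)$. This gives (ii), $W'\asymp\ell\asymp W$, and $f(T')\asymp f(T)$. Hence
$$\omega(\mathcal S(T))\asymp rsw\,f(T)\,\ell^2/(n^2\tilde x\tilde y)=wf(T),$$
so (i) is Lemma 3.

For (A.8), pass from $(i',j')$ to $(i,j')$ and then to $(i,j)$. The two transition kernels compose, because $\mathsf V_{j'}h=\mathsf U_i\mathsf V_{j'}h$ for every function $h$ of $N(i,j)$. In the first step, the change in $N$ is, up to sign, hypergeometric. It has at most $r$ draws and a success fraction within $2\theta\tilde y$ of $y'$. The change in $\Delta$ thus has mean at most $2w$ in absolute value and variance at most $2w^2$. With probability at least $7/9$, it is at most $5w$ in absolute value. The second step is identical, and $(7/9)^2>1/2$.

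*Strong tables.* For a small constant $\kappa$, redefine $r=\kappa n\tilde x/\delta$ and $s=\kappa n\tilde y/\delta$. Consider $T_{kl}=T+ke_1+le_2$ for integers $|k|\le3r$ and $|l|\le3s$.

Since $\delta\ge1/2$, the relative changes in $x,1-x,y,1-y$ are $O(\kappa)$. The change in $\delta$ is $O(r\tilde y+s\tilde x)=O(\kappa/\varepsilon)$. Choose $\kappa$ so that all five quantities stay within a factor 1.1.

If $k\ne0$ is allowed, then $\delta\le3\kappa n\tilde x$, so the cells affected by $e_1$ stay positive. The same holds for $e_2$. Hence all $T_{kl}$ are tables. For $y\le1/2$ and consecutive tables $T'$ and $T''=T'+e_1$,
$$\frac{f(T'')}{f(T')}=\frac{1-y'+\delta'/(n-i')}{1-y'-\delta''/(i'+1)}=1+O\Big(\frac{\delta}{n\tilde x}\Big).$$
The other moves are symmetric. Therefore $f(T_{kl})\asymp f(T)$.

Put
$$\mathcal S(T)=\{T_{-k,-l}:0\le k\le r,\ 0\le l\le s\},\qquad A^+(T)=A(T_{\lfloor2r\rfloor,\lfloor2s\rfloor}).$$
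The conditional probability in (A.8) equals 1, and $W'\asymp\delta\asymp W$. There are at least $rs$ tables in $\mathcal S(T)$, so $\omega(\mathcal S(T))\ge cf(T)$. Proposition 1 and Lemma 1(a) give $P_C(A^+(T))\le Kf(T)$, which proves (i).

In (ii), comparison with a common table gives $r'\le1.1^6r\le2r$, and likewise $s'\le2s$. So $T'=T_{kl}$ with $-r\le k\le2r$ and $-s\le l\le2s$, and (ii) follows. ∎

### A.5. Proofs of Theorem 1 and Corollary 1

First let $A$ be a union of events $A(T)$. We may assume $P_0(A)\le\alpha_0$, since otherwise the claim is trivial. By Lemma 1(c), all these tables are weak or strong. Lemma 4, followed by Lemma 2 with $h=\mathbb 1_A$, gives
$$P_C(A)\le K\,\omega\{T':P_0(A\mid T')\ge1/2\}\le KP_0(A).$$

It remains to handle interpolation. Write $nu=i+\lambda$ and $nv=j+\mu$, with integers $i,j$ and, by symmetry, $0\le\mu\le\lambda<1$. Put $N_{ab}=N(i+a,j+b)$. Then $n\bar C_n(u,v)-N_{00}$ takes values in $\{0,\lambda\mu,\mu,\lambda,\lambda+\mu\}$.

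Write the crossing at $(u,v)$ as $n\bar C_n>k+t$, with $k$ an integer and $0\le t<1$. It is the following event.

| Range of $t$ | Event |
|---|---|
| $t<\lambda+\mu-1$ | $N_{11}\ge k+1$ |
| $\lambda+\mu-1\le t<\lambda\mu$ | $N_{00}\ge k$ and $N_{11}\ge k+1$ |
| $\lambda\mu\le t<\mu$ | $N_{10}\ge k+1$ or $N_{01}\ge k+1$ |
| $\mu\le t<\lambda$ | $N_{10}\ge k+1$ |
| $\lambda\le t<\lambda+\mu$ | $N_{00}\ge k+1$ or $N_{11}\ge k+2$ |
| $\lambda+\mu\le t$ | $N_{00}\ge k+1$ |

Only the second event, say $F$, needs attention, and it arises only if $\lambda\mu>0$. Put $k'=n-1-i-j+k$. We may assume that $F$ is nonempty and $k,k'\ge1$, since for $k\le0$ or $k'\le0$ one of its two conditions is automatic.

The event $F$ holds if $N_{11}>k+1$ or $N_{00}>k$. In the remaining cases,
$$P_0(F^c\mid N_{11}=k+1)=\frac{k(k+1)}{(i+1)(j+1)}\le\frac{k}{\max(i,j)+1},$$
$$P_0(F^c\mid N_{00}=k)=\frac{k'(k'+1)}{(n-i)(n-j)}\le\frac{k'}{n-\min(i,j)}.$$
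Suppose both bounds exceed 0.9, and put $\delta^*=k+t-nuv$. Since $t\ge\lambda+\mu-1$,
$$\frac{\delta^*}{n\tilde u}=\frac{k+t}{nu}+\frac{k'+1+t-\lambda-\mu}{n-nu}-1>0.8,$$
and likewise for $v$. The same computation shows that, if both bounds exceed 0.95, then both ratios exceed 0.9. In that case $B=\delta^*/(n\sqrt{\tilde u\tilde v})>0.9$, which is excluded.

So $F$ is contained in an event $A(T)$ on which its conditional probability, given the corresponding count, is at least 0.05. Enlarging every such $F$ gives a union $A'\supset A$ of events $A(T)$, on which
$$\max_{i,j}P_0(A\mid N(i,j))\ge0.05.$$
The second part of Lemma 2 gives $P_0(A')\le KP_0(A)$. Applying the first case to $A'$ proves Theorem 1. ∎

For Corollary 1, let $C$ be arbitrary, and let $[u_1,u_2]\times[v_1,v_2]$ be the closed enlargement of a null rectangle. Redraw each $U_k<u_1$ uniformly on $[0,u_1)$, and each $U_k>u_2$ uniformly on $(u_2,1]$. Do the same, independently, for the $V_k$.

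The new copula agrees with $C$ on the enlarged rectangle and is obtained by linear interpolation outside it. It therefore lies below $\Pi$, and Theorem 1 applies to it.

The event $A_l$ is unchanged whenever all $|U_{(i)}-i/n|$ and $|V_{(j)}-j/n|$ are at most $\eta-1/n$. This condition does not depend on $l$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), it fails with probability at most $4e^{-2n(\eta-1/n)^2}$. Sum over null $l$. ∎

### A.6. Proof of Theorem 2

All error terms below are uniform in $C\le\Pi$.

#### A.6.1. The case $\gamma>1/2$

Fix $\beta>0$ and put
$$b_n=\log(m^2/n)\asymp\log n,\qquad t^2=2b_n/\beta,\qquad \tau=1/(nt^2),\qquad u_*=(\log n)^2/m.$$
By monotonicity in $\beta$, it suffices to prove
$$P_0(V_n^+\le t)\to e^{-\beta},\qquad \inf_{C\le\Pi}P_C(V_n^+\le t)\to e^{-e\beta}.\tag{A.9}$$

*Reduction to one observation.* The function $\sqrt{\tilde u}$ is concave. So $V_n^+>t$ implies $\delta>t\sigma$ for the observed table at a lattice neighbour of some grid point. There $x,y\in[1/(2m),1-1/(2m)]$.

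If $\delta>t/2$, the table is weak or strong and $W\ge ct$. Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963), and gives $P_0(W\ge s)\le2e^{-cs}$ at each $(i,j)$. By Lemma 4, this case has probability at most
$$K\omega\{W\ge ct\}\le K(\log n)^2e^{-ct}\to0.$$

Now let $\delta\le t/2$. By symmetry, assume $x+y\le1$ and $x\le y$. From $\delta\le nx(1-y)$ we get $t^2<\delta^2/\sigma^2\le2\delta/y$. Hence $y\le1/t$, $a\le t$ and $xy\le(1+o(1))a^2\tau$.

For each $a$, dyadic rounding dominates these lattice points by $O(\log n)$ points with $xy\le Ka^2\tau$. At each of them, Proposition 1 gives
$$P_C(N\ge a)\le(nxy)^a/a!\le(Ka/t^2)^a.$$
So the values $2\le a\le t$ contribute $O(t^{-4}\log n)=o(1)$. Similarly, $a=1$ with $\min(x,y)\le2u_*$ contributes $O(t^{-2}\log\log n)=o(1)$.

Let $\Omega_\tau$ be the union of the rectangles $[0,u]\times[0,v]$ with $u,v\ge u_*$ and $uv\le\tau$, together with its reflection through $(\frac12,\frac12)$. Uniformly in $i\ge nu_*/2$, both $nU_{(i)}/i$ and $nV_{(i)}/i$ tend to 1 in probability. So, for fixed $\eta\in(0,1)$ and up to probability $o(1)$, the event $V_n^+>t$ implies that some observation lies in $\Omega_{(1+\eta)\tau}$.

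Conversely, suppose an observation lies in the lower part of $\Omega_{(1-\eta)\tau}$. Up to probability $o(1)$, we then have $n\bar C_n\ge1$ at a grid point with $uv\le(1-\eta/2)\tau$. At that point $\bar Q_n>t$. The upper part is symmetric.

The probability that no observation falls in $\Omega_\tau$ is $\{1-C(\Omega_\tau)\}^n$. Since $\log(\tau/u_*^2)\sim b_n$, we have $n\Pi(\Omega_\tau)\to\beta$. Thus (A.9) follows once we show, for every $\beta$, that
$$n\sup_{C\le\Pi}C(\Omega_\tau)\to e\beta.$$

*Upper bound.* The lower part of $\Omega_\tau$ is covered by $(1+o(1))b_n$ rectangles
$$[0,u_*e^k]\times[0,\tau/(u_*e^{k-1})],\qquad k\ge1.$$
Each has $C$-mass at most $e\tau$. The upper part is symmetric.

*Lower bound.* Define
$$G(p)=\begin{cases}0,&p\le\tau,\\ e\tau\log(p/\tau),&\tau\le p\le e\tau,\\ p,&p\ge e\tau.\end{cases}$$
Since $G(e^s)$ is convex and nondecreasing, $G(uv)$ is a distribution function with continuous margins $G$. Let $C_\tau$ be its copula.

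The ratio $G(p)/p$ is nondecreasing, so $G(uv)\le G(u)G(v)$ whenever $\max(u,v)\ge e\tau$. Otherwise $G(uv)=0$, as $\tau$ is small. Hence $C_\tau\le\Pi$. For $u,v\ge e\tau$ we have $C_\tau(u,v)=G(uv)$. In this range $C_\tau$ puts mass $e\tau$ per unit of $\log u$ on the curve $uv=\tau$.

Define $C(u,v)=\frac14C_{4\tau}(2u,2v)$ on $[0,\frac12]^2$. Reflect this mass into $[\frac12,1]^2$, and keep the other two quarters uniform. Then $C\le\Pi$, and $C(\Omega_\tau)\ge2e\tau\log(\tau/u_*^2)$. This proves (A.9). ∎

#### A.6.2. The case $\gamma<1/2$

We use Proposition 2.1 and Lemma A.1 of Chernozhukov et al. (2017), in the following forms.

- Consider i.i.d. centred vectors in $\mathbb R^p$ whose coordinates have unit variance and are bounded by $b$. Rectangle probabilities of their normalised sum and of its Gaussian counterpart differ by at most $K\{b^2\log^7(pn)/n\}^{1/6}$.
- (Nazarov's inequality.) The maximum of $p$ jointly Gaussian standard variables falls in an interval of length $\eta$ with probability at most $K\eta\sqrt{\log 2p}$.

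Let $h(z,z')$ be the $\ell_1$ distance between the coordinatewise logits of $z$ and $z'$. Under $\Pi$, the correlation of $g_z$ and $g_{z'}$ is $\rho=e^{-h/2}$. Let $\xi^0$ be the centred Gaussian vector on the grid with this covariance.

*Gaussian approximation.* For a grid point $z=(u,v)$ we have $\sigma_z^2:=n\tilde u\tilde v\ge n^c$. Let $\Gamma_z$ consist of the points $z'$ with
$$|u'-u|\le\sqrt{\tilde u/n}\,\log n,\qquad |v'-v|\le\sqrt{\tilde v/n}\,\log n,\qquad nD(z')\ge-\sigma_z\log^2n.$$
Let $\mathcal J$ be the set of grid points with $\Gamma_z\neq\emptyset$, and choose $z^\circ\in\Gamma_z$ for each.

Let $1\le t\le\log n$. If $\bar Q_n(z)>t$, some lattice neighbour has $\Delta(i,j)>t\sigma_z$. By Bernstein's inequality, (A.4) and a union bound, we may assume that $\hat z_{ij}\in\Gamma_z$. Then (1) gives
$$\Delta(i,j)\le(Z-nD)(\hat z_{ij})+O(\log^2n).$$

By (A.2), increments of $Z-nD$ on $\Gamma_z$ have variance at most $K\sigma_z\log^2n$. Apply Bernstein's inequality on an $n^{-3}$-net of each $\Gamma_z$. With probability $1-o(1)$, every strip of width $2n^{-3}$ holds at most one observation, so passing to the net costs $O(1)$. Thus, with probability $1-o(1)$, all these increments are at most $K\sigma_z^{1/2}\log^2n$.

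Now apply the two cited results to the standardised variables $(Z-nD)(z^\circ)$, with $b=Km$. This gives
$$P_C(V_n^+>t)\le P\Big(\max_{\mathcal J}\xi>t\Big)+o(1),$$
where $\xi$ is centred Gaussian with unit variances. By (2) and (A.1), its correlations satisfy
$$\rho^C\ge\rho\{1-K\min(h^2,1)\}-n^{-c}.\tag{A.10}$$
For $h>1$, we used here that the first two fractions on the right of (2) are at least $-1$.

Under $\Pi$ we may take $z^\circ=z$, and the approximation is two-sided. The maximum of $\xi^0$ tends to infinity in probability and is $O_P(\sqrt{\log n})$. Hence $t=c_n$ satisfies
$$t\to\infty,\qquad t=O(\sqrt{\log n}),\qquad P(\max\xi^0>t)\to\alpha.$$

*Size of the threshold.* Let $\bar\Phi$ be the standard normal tail, and $\phi_\rho(t)$ the bivariate normal density at $(t,t)$. For $t\ge1$, this density increases in $\rho$. For $\rho\ge0$,
$$\phi_\rho(t)\le Kt\bar\Phi(t)(1-\rho)^{-1/2}e^{-t^2(1-\rho)/4}.\tag{A.11}$$

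Take a $t^{-2}$-separated subset of the grid with $\asymp t^4\log^2n$ points. The number of exceedances of $t$ by $\xi^0$ on it has mean $\asymp\nu:=t^4(\log n)^2\bar\Phi(t)$. Two exceedance indicators have covariance
$$\int_0^\rho\phi_{\rho'}(t)\,d\rho'\le K\rho\,\bar\Phi(t)e^{-t^2(1-\rho)/8}.$$
So the variance of the count is at most $K\nu$. Chebyshev's inequality gives $1-\alpha+o(1)\le K/\nu$, and thus $\nu=O(1)$.

*Comparison.* Let $\eta=t^{-9/4}$ and $s=t-t^{-17/16}$. Let $\mathcal J'$ be a maximal $\eta$-separated subset of $\mathcal J$. Then $|\mathcal J'|\bar\Phi(t)\le Kt^{1/2}$.

On the $\eta$-ball around $z\in\mathcal J'$, regress $\xi$ on $\xi_z$. The coefficients lie in $[0,1]$, and the residuals are independent of $\xi_z$. By (A.10), their increments have variance at most $K(h+n^{-c})$. There are at most $n^2$ of them. Dudley's bound and Gaussian concentration show that their maximum exceeds $v$ with probability at most $Ke^{-cv^2/\eta}$. Integrating over $\xi_z\le s$ and summing over $z$ gives
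$$P\Big(\max_{\mathcal J}\xi>t,\ \max_{\mathcal J'}\xi\le s\Big)\le K|\mathcal J'|\,t\bar\Phi(t)\,e^{-ct^{1/8}}\to0.$$

The normal comparison argument (Leadbetter et al., 1983, Section 4.2), with (A.10) and (A.11), gives
$$P\Big(\max_{\mathcal J'}\xi>s\Big)-P\Big(\max_{\mathcal J'}\xi^0>s\Big)\le\sum_{z\ne z'}(\rho-\rho^C)_+\,\phi_\rho(s)$$
$$\le K|\mathcal J'|\,t\bar\Phi(t)\,\eta^{-2}\int_0^\infty h^{5/2}e^{-ct^2h}\,dh+o(1)=O(1/t)+o(1).$$

Finally, $\log|\mathcal J'|\le Kt^2$. Nazarov's inequality lets us replace $s$ by $t$ in the probability for $\xi^0$, at a cost $O(t^{-1/16})$. Therefore $P_C(V_n^+>c_n)\le\alpha+o(1)$ uniformly, and the limit $\alpha$ is attained at $C=\Pi$. ∎

## References

Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1–27.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* **45**, 2309–2352.

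Ćmiel, B. & Gibas, B. (2025). The post-hoc test for local dependence. arXiv:2512.20280.

Ćmiel, B. & Ledwina, T. (2024). Detecting dependence structure: visualization and inference. arXiv:2410.05858.

Denuit, M. & Scaillet, O. (2004). Nonparametric tests for positive quadrant dependence. *Journal of Financial Econometrics* **2**, 422–450.

Diaconis, P. & Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **57**, 159–179.

Einmahl, J.H.J. (1996). Extension to higher dimensions of the Jaeschke–Eicker result on the standardized empirical process. *Communications in Statistics – Theory and Methods* **25**, 813–822.

Gijbels, I., Omelka, M. & Sznajder, D. (2010). Positive quadrant dependence tests for copulas. *Canadian Journal of Statistics* **38**, 555–581.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

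Leadbetter, M.R., Lindgren, G. & Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Ledwina, T. (2014). Dependence function for bivariate cdf's. arXiv:1405.2200.

Ledwina, T. & Wyłupek, G. (2014). Validation of positive quadrant dependence. *Insurance: Mathematics and Economics* **56**, 38–47.

Lehmann, E.L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics* **37**, 1137–1153.

Lyons, T.J. & Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–271.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18**, 1269–1283.

Medovikov, I. (2026). Dependence maps for time series. arXiv:2612.04858.

Rota, G.-C. (1962). An "Alternierende Verfahren" for general positive operators. *Bulletin of the American Mathematical Society* **68**, 95–102.

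Scaillet, O. (2005). A Kolmogorov–Smirnov type test for positive quadrant dependence. *Canadian Journal of Statistics* **33**, 415–427.

Siegmund, D. & Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6**, 191–213.

Tang, C.-F., Wang, D., El Barmi, H. & Tebbs, J.M. (2021). Testing for positive quadrant dependence. *The American Statistician* **75**, 23–30.

Yanagimoto, T. & Okamoto, M. (1969). Partial orderings of permutations and monotonicity of a rank correlation statistic. *Annals of the Institute of Statistical Mathematics* **21**, 489–506.
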